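# The $\epsilon^{-3}$ Sample and Communication Complexities of Decentralized Nonlinear Policy Evaluation with Private Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu, Liu, Zhu and Lu showed that $m$ agents who all observe the joint state can find an $\epsilon$-stationary point of the nonlinear mean-squared projected Bellman error with $\mathcal O(m\sqrt n\epsilon^{-2})$ oracle calls and $\mathcal O(\epsilon^{-2})$ communication rounds, where $n$ is the trajectory length. They left partial observability open. We show that this communication rate is impossible when each agent observes only part of the state. We consider bounded critics with three bounded derivatives, a uniformly positive definite Gram matrix and a fixed number $p\ge77$ of parameters, and trajectories with $n\ge\epsilon^{-2}\log(1/\epsilon)$. For suitable constants in these conditions, the worst-case number of oracle calls is $\Theta(\epsilon^{-3})$. With private observations, there is a critic for which every randomized two-agent protocol needs $\Omega(\epsilon^{-3}\log n)$ bits, even with unlimited local computation. For that critic the bound is tight up to a factor $\log\log(1/\epsilon)$. Even a sum of two local critics can require $\Omega(\epsilon^{-3+24/p})$ bits, while $\mathcal O(\epsilon^{-3}\log(1/\epsilon))$ bits suffice. The hard critics are specially constructed and use observations of polynomial length. The main step is an $\Omega(\epsilon^{-3})$ lower bound for smooth finite-sum optimization in constant dimension.

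## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), policy evaluation asks a team to estimate the value of a joint policy from data that no single agent holds. Zhang et al. [1] studied this task with nonlinear critics and private rewards. Their algorithms need only $\mathcal O(\epsilon^{-2})$ communication rounds, however long the trajectory is, because each agent can process many transitions between messages.

This relies on every agent seeing the joint state. Much of cooperative MARL, including value decomposition [2], instead gives each agent a private observation. Evaluating the critic on one transition then requires a message. One may still hope that agents with ample local computation can summarize their data and recover the $\epsilon^{-2}$ rate. We show that in the worst case they cannot.

All our results concern bounded smooth critics with a well-conditioned Gram matrix (Assumption 1). The lower bounds require $n\ge\epsilon^{-2}\log(1/\epsilon)$ and a sufficiently large fixed dimension $p$. The contributions are:

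- **Sample complexity.** The optimal number of critic evaluations is $\Theta(\epsilon^{-3})$, independently of the number of agents.

- **Communication complexity.** With private observations, there is a critic that is cheap to evaluate on one transition, yet requires $\Omega(\epsilon^{-3}\log n)$ bits to optimize. For additive critics we prove $\Omega(\epsilon^{-3+24/p})$. Both bounds hold for arbitrary randomized protocols, on observations of polynomial length.

- **Variance reduction is optimal in constant dimension.** Smooth finite sums in $\mathbb R^{76}$ require $\Omega(\epsilon^{-3})$ component queries. To our knowledge, earlier bounds of this order need a dimension polynomial in $1/\epsilon$.

Section 2 gives the model and earlier work. Section 3 states the upper bounds, Section 4 states the lower bounds, and Section 5 concludes. The supplementary material contains the proofs.

## 2 Problem formulation and related work

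### 2.1 Decentralized policy evaluation with private observations

A fixed policy produces joint states $s_1,\dots,s_{n+1}$, and agent $i$ privately receives rewards $r_{i,t}$. For a critic $V_\theta$ with $\theta\in\mathbb R^p$ and a discount $\zeta\in(0,1)$, put
$$
b_{i,t}(\theta)=\big(r_{i,t}+\zeta V_\theta(s_{t+1})-V_\theta(s_t)\big)\nabla V_\theta(s_t),\qquad
K_t(\theta)=\nabla V_\theta(s_t)\nabla V_\theta(s_t)^\top .
$$
Let $b$ and $K$ be their averages over agents and times. The objective of [1] is the empirical mean-squared projected Bellman error (MSPBE)
$$
J(\theta)=\max_\omega\Big\{\langle b(\theta),\omega\rangle-\tfrac12\omega^\top K(\theta)\omega\Big\}=\tfrac12\,b^\top K^{-1}b. \tag{1}
$$
An algorithm *solves* an instance if a designated agent outputs $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$ with probability at least $2/3$.

**Assumption 1.** The rewards, the values $V_\theta(s_t)$ and their first three derivatives in $\theta$ are bounded by $L$. Moreover, $K(\theta)\succeq\mu I$ for all $\theta$, where $\mu>0$.

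This gives the strong concavity assumed in [1]. It also gives their smoothness condition for bounded $\omega$, which covers all maximizers in (1).

In the *shared-state* model every agent sees $s_t$. In the *private-observation* model there are two agents, $s_t=(o^1_t,o^2_t)$, and agent $i$ sees only $o^i_t$.

**Definition 1** (Sample complexity). This is the worst-case total number of critic evaluations, where the algorithm has no other access to the critic. An evaluation at $(\theta,t)$ returns $V_\theta(s_t)$ and its first two derivatives.

Two evaluations simulate one oracle call of [1], so our sample lower bound applies to their oracle.

**Definition 2** (Communication complexity). This is the worst-case number of bits exchanged. The agents know the map $(\theta,s)\mapsto V_\theta(s)$, share randomness, and have unlimited local computation.

A critic has *evaluation cost* $\beta$ if the two agents can agree on the result of any evaluation, to accuracy $\epsilon^3$, by exchanging $\beta$ bits. It is *additive* if $V_\theta(s)=V^1_\theta(o^1)+V^2_\theta(o^2)$, where each term obeys the value and derivative bounds of Assumption 1. Additive critics have $\beta=\mathcal O(\log(1/\epsilon))$.

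Throughout, $\epsilon$ is sufficiently small. Constants, including $c,C>0$, may depend on $p,\zeta,L,\mu$, but not on $m,n,\epsilon$.

### 2.2 Related work

**1) Policy evaluation.** With linear critics and a shared state, logarithmically many rounds suffice [3]. The nonlinear MSPBE is due to Maei et al. [4]. Variance-reduced single-agent methods appear in [5, 6], and [6] attains the exponent $3$. The decentralized nonlinear problem was introduced in [1], which gives upper bounds only.

**2) Lower bounds for stationary points.** The finite-sum bound of [7] and the stochastic $\epsilon^{-3}$ bounds of [8, 9] use dimensions that grow polynomially in $1/\epsilon$. Low-dimensional bounds based on hidden paths go back to [10, 11]. Recently, Ou and Paudice [13] showed that the randomized query exponent reaches $2$ in dimension six; see also [14]. These fixed-dimensional results concern exact oracles, for which gradient descent needs only $\mathcal O(\epsilon^{-2})$ queries.

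**3) Communication lower bounds.** The decentralized bounds of [15] apply to a restricted class of first-order algorithms. For arbitrary protocols, Hadar et al. [16] proved that estimating one correlation to accuracy $\epsilon$ costs $\Omega(\epsilon^{-2})$ bits. Hidden correlated coordinates are studied in [17]. We use the inequality of [16], the direct-sum argument of [18], and the lifting theorem of [19]. Lifting was applied to discrete local search in [20].

**Table 1:** Bounds for fixed $p$ and $n\ge\epsilon^{-2}\log(1/\epsilon)$.

| Setting | Resource | Upper bound | Lower bound |
|---|---|---|---|
| Shared state [1] | Samples | $m\sqrt n\,\epsilon^{-2}$ | – |
| Shared state [1] | Rounds | $\epsilon^{-2}$ | – |
| **Shared state** | Samples | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| **Private, $\beta=\mathcal O(\log n\log\log\frac1\epsilon)$** | Bits | $\epsilon^{-3}\log n\log\log\frac1\epsilon$ | $\epsilon^{-3}\log n$ |
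| **Private, additive** | Bits | $\epsilon^{-3}\log\frac1\epsilon$ | $\epsilon^{-3+24/p}$ |

### 2.3 Challenges in proving lower bounds

First, taking the trace of $K$ in Assumption 1 gives $p\le L^2/\mu$. The dimension is therefore bounded, which excludes the usual high-dimensional constructions.

Second, bounded samples make a deep valley cheap to detect and follow. A hard instance must descend by a constant in total, while a constant fraction of its steps remain visible only at scale $\epsilon$.

Third, bounded objectives have approximate maxima and often saddles. Every temporal-difference (TD) fixed point is also stationary for (1). All of these points must be hidden or removed.

## 3 A variance-reduced algorithm

**1) The algorithm.** The upper bounds are a direct adaptation of SPIDER [7]. Write $\Psi_{i,t}=(b_{i,t},K_t,\nabla b_{i,t},\nabla K_t)$, and let $\Psi$ be the average over $(i,t)$. We have
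$$
\partial_kJ=\langle\partial_kb,\omega\rangle-\tfrac12\omega^\top(\partial_kK)\omega,\qquad\omega=K^{-1}b.
$$
Thus $\nabla J=\Gamma(\Psi)$, where $\Gamma$ is Lipschitz on the compact convex set $\{\|\Psi\|\le C,\ K\succeq\mu I\}$. Extend $\Gamma$ by projecting onto this set.

**Algorithm 1.** Start at $\theta_0=0$. For $k=0,\dots,k_{\max}-1$:

1. If $\lceil1/\epsilon\rceil$ divides $k$, let $\hat\Psi_k$ be the average of $\Psi_{i,t}(\theta_k)$ over $\lceil B/\epsilon^2\rceil$ independent uniform pairs $(i,t)$.
2. Otherwise, obtain $\hat\Psi_k$ by adding to $\hat\Psi_{k-1}$ the average of $\Psi_{i,t}(\theta_k)-\Psi_{i,t}(\theta_{k-1})$ over $\lceil B/\epsilon\rceil$ such pairs.
3. Set $g_k=\Gamma(\hat\Psi_k)$ and $\theta_{k+1}=\theta_k-\gamma g_k/\|g_k\|$, with no move if $g_k=0$.

Output a uniformly random one of $\theta_0,\dots,\theta_{k_{\max}-1}$.

**2) Theoretical results.**

**Theorem 1** (Upper bounds). *Under Assumption 1, Algorithm 1 solves the problem for suitable $B=\Theta(1)$, $\gamma=\Theta(\epsilon)$ and $k_{\max}=\Theta(\epsilon^{-2})$.*

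*(a) With a shared state, it uses $\mathcal O(\epsilon^{-3})$ evaluations in total and $\mathcal O(\epsilon^{-2})$ network-wide sums of $\mathcal O(1)$ numbers.*

*(b) With private observations and evaluation cost $\beta$, it uses $\mathcal O((\beta+\log(1/\epsilon))\epsilon^{-3})$ bits.*

## 4 Lower bounds

**1) The hard instances.** The objective contains a thin descending tube of length $\Theta(1/\epsilon)$. Outside the tube it slopes back toward the entrance. At intervals, the floor around the tube is lowered to form a room, so that the tube is shallow again.

Inside a smallest room, the tube makes a random turn that takes $\Omega(\epsilon^{-2})$ samples to detect. Later rooms are easier to detect, but their locations are hard to guess without following the tube. Nesting rooms at doubly exponential scales gives $\Omega(1/\epsilon)$ costly turns in constant dimension.

We hide the other stationary points by a periodic arrangement, in the spirit of [12]. A rotating critic, related to the spiral of [21], turns the resulting function into an MSPBE with no TD fixed point.

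**2) Theoretical results.** In Theorems 2–4, fix $\zeta\in(0,1)$ and $p$. The constants $L,\mu$ are chosen depending only on these, and $n\ge\epsilon^{-2}\log(1/\epsilon)$ is arbitrary. An *instance* means one that satisfies Assumption 1.

**Theorem 2** (Sample complexity). *Let $p\ge77$. Every randomized algorithm that solves all instances has sample complexity $\Omega(\epsilon^{-3})$. This holds even if the algorithm is centralized and evaluations return derivatives of every order.*

**Theorem 3** (Communication complexity). *Let $p\ge77$. There is a critic with observations of $n^{\mathcal O(1)}$ bits and evaluation cost $\mathcal O(\log n\log\log(1/\epsilon))$ such that every private-observation protocol solving all its instances exchanges $\Omega(\epsilon^{-3}\log n)$ bits.*

**Theorem 4** (Additive critics). *Let $p\ge25$. There is an additive critic with observations of $\epsilon^{-\mathcal O(1)}$ bits such that every private-observation protocol solving all its instances exchanges $\Omega(\epsilon^{-3+24/p})$ bits.*

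**Remark 1.** A round in [1] carries a vector in $\mathbb R^p$. If its entries have $\mathcal O(\log n)$ bits, Theorem 3 forces $\Omega(\epsilon^{-3})$ rounds. Some precision limit is necessary, since one real number can encode an entire dataset.

**Remark 2.** The hard critics depend on $\epsilon$, and in Theorem 3 also on $n$. All rewards in the hard instances are zero, so the communication cost comes entirely from the private observations.

**Corollary 5** (Finite sums in constant dimension). *Let $n\ge\epsilon^{-2}\log(1/\epsilon)$. Consider averages of $n$ functions on $\mathbb R^{76}$ whose values and derivatives are bounded by suitable constants depending only on the order. Finding an $\epsilon$-stationary point with probability $2/3$ requires $\Omega(\epsilon^{-3})$ component queries, even if each query returns all derivatives.*

## 5 Conclusion

For bounded, smooth, well-conditioned critics of large enough fixed dimension and long trajectories, finding a stationary point of the MSPBE takes $\Theta(\epsilon^{-3})$ evaluations in the worst case. With private observations, communication can be equally costly. Our bounds do not settle short observations, short trajectories or particular neural architectures. The loss $24/p$ for additive critics also remains open.

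# Supplementary Material

## A Proof of Theorem 1

By Assumption 1, each $\Psi_{i,t}$ is bounded and Lipschitz. Hence $0\le J\le C$ and $\nabla J$ is Lipschitz. Between restarts, the error $\hat\Psi_k-\Psi(\theta_k)$ is a martingale. For $\gamma\le\epsilon$,
$$
\mathbb E\|\hat\Psi_k-\Psi(\theta_k)\|^2\le C\Big(\frac{\epsilon^2}B+\frac1\epsilon\cdot\frac{\gamma^2\epsilon}{B}\Big)\le\frac{2C\epsilon^2}B.
$$
Smoothness gives
$$
J(\theta_{k+1})\le J(\theta_k)-\gamma\|\nabla J(\theta_k)\|+2\gamma\|g_k-\nabla J(\theta_k)\|+C\gamma^2.
$$
Summing over $k$, the output satisfies
$$
\mathbb E\|\nabla J\|\le C\Big(\frac1{\gamma k_{\max}}+\frac\epsilon{\sqrt B}+\gamma\Big)\le\frac\epsilon4
$$
for suitable parameters. Evaluation errors of size $\mathcal O(\epsilon^3)$ accumulate to $\mathcal O(\epsilon^2)$ between restarts, so the bound stays below $\epsilon/3$. Markov's inequality proves correctness.

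The algorithm samples $\mathcal O(\epsilon^{-3})$ pairs. In (a), agent $i$ evaluates the sampled pairs $(i,t)$, and the network sums the results once per iteration. In (b), each pair costs at most four evaluations and the transmission of one rounded reward. ∎

## B The hard function

In this section $|\cdot|$ is the Euclidean norm. A function has *size* $\mathcal O(A)$ if it and its derivatives of each order are bounded by $A$ times a constant that may depend on the order.

Let $\chi=1$ on $(-\infty,1]$, let $\chi=0$ on $[2,\infty)$, and put
$$
\chi(r)=\Big(1+\exp\Big(\frac1{2-r}-\frac1{r-1}\Big)\Big)^{-1}\qquad(1<r<2).
$$
This function is smooth and nonincreasing, and $|\chi'|\ge\min\{\chi,1-\chi\}$. Put $\sigma(r)=1-\chi(r+1)$. A quantity specified at integer times $\nu$ is interpolated by
$$
f(\nu+r)=f(\nu)+\sigma(r)\big(f(\nu+1)-f(\nu)\big),\qquad 0\le r\le1.
$$

### B.1 Tubes and rooms

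Fix positive integers $q,k$, integers $2\le a_0\le\dots\le a_k$, and positive integers $M_1,\dots,M_k$ with $M_j\ge2$ for $j<k$. Define
$$
g_0=1,\qquad R_j=10q\,a_jg_j,\qquad g_{j+1}=3R_j,\qquad\mathcal G_j=g_j\{1,\dots,a_j\}^q,
$$
$$
\ell_0=R_0,\qquad\ell_j=M_j(\ell_{j-1}+R_{j-1}+1+3R_j),\qquad T=R_k+1+\ell_k.
$$
Then $T\le2\ell_k$ and $\sum_j\ell_j=\mathcal O(T)$. We require
$$
5\ell_j\le2^{R_j}\qquad(1\le j\le k). \tag{2}
$$

Write points of $\mathbb R^{1+q}$ as $(\tau,u)$, and call $\tau$ *time*. We construct a tube with center $v(\tau)$. We also construct rooms $I$, each with a center $v_I$, a radius $r_I(\tau)$ and a weight $w_I(\tau)$. The *total weight* and the tube's *depth* are
$$
w(\tau)=(2\tau+1)\,\sigma(2\tau+1)\,(1-\sigma(\tau-T)),\qquad D=w-\sum_Iw_I.
$$
To *move* the tube, advance each coordinate toward its target by one per time unit, and then wait. All random choices below are independent and are called *secrets*.

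A level-$0$ *passage* from $v^\circ$, also called a *leaf*, lasts $R_0$ units. It draws $Z$ uniformly from $\mathcal G_0$ and moves the tube to $v^\circ+Z$.

For $j\ge1$, a level-$j$ passage from $v^\circ$ consists of $M_j$ stages. A stage that begins at time $\tau_I$, with the tube at $v_I$, has five phases:

1. **Open** ($R_{j-1}+1$ units). The tube rests, and a level-$j$ room is created at $v_I$. In the first unit, $r_I=0$ and $w_I$ rises from $0$ to $W=D(\tau_I)-1$. Then $r_I$ rises by unit steps to $R_{j-1}$.
2. **Recurse** ($\ell_{j-1}$ units). Run a level-$(j-1)$ passage from $v_I$. It ends at $v_I+Z'$, where $Z'$ is its last secret.
3. **Close** ($R_j$ units). The tube rests. After $\nu$ units, $w_I=\max\{0,W+1-2^\nu\}$.
4. **Travel** ($R_j$ units). Draw $Z$ uniformly from $\mathcal G_j$ and move to $v^\circ+Z+Z'$.
5. **Reset** ($R_j$ units). Move to $v^\circ+Z$.

Thus a level-$j$ passage lasts $\ell_j$ units and ends at $v^\circ$ plus its last secret.

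The whole tube rests at $0$ until time $R_k+1$. It then performs one level-$k$ passage and rests at its last secret $Z_*\in\mathcal G_k$ from time $T$ onward. There are $N=M_1\cdots M_k$ leaves. Durations, radii and weights do not depend on the secrets. Put
$$
\Lambda=\chi(|u-v(\tau)|),\qquad\Lambda_I=\chi(|u-v_I|-r_I(\tau)).
$$

We record two facts.

**(P1)** During a level-$j$ passage from $v^\circ$, the tube and the rooms created in that passage are supported in $|u-v^\circ|\le R_j$. This is clear for $j=0$. It follows inductively from $\sqrt q\,a_jg_j+R_{j-1}+2\le R_j$. Also, level-$j$ rooms have centers in $g_j\mathbb Z^q$ and support radius at most $R_{j-1}+2<g_j/2$.

**(P2)** A level-$j$ passage starts at depth $2R_j+3$, so $1\le D\le5\ell_j$ throughout it. By (2), each room reaches weight zero during its closing phase. If $w_I>0$ after $\nu$ closing units, then during the next unit $D\ge W+1-w_I\ge2^\nu$, while $w_I$ falls by at most $2^\nu$. Hence $|w_I'|\le CD$ during closing.

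Let $r_*$ equal $0$ until time $1$ and then rise by unit steps to $R_k$. Define
$$
\psi_0(\tau)=\int_0^\tau(2\sigma(r)-1)\,dr,\qquad\psi_1(r)=\int_0^r\sigma(2r'-1)\,dr',
$$
$$
h_0=\psi_0(\tau)+\psi_1(|u|-r_*(\tau)),\qquad h=h_0-D\Lambda-\sum_Iw_I\Lambda_I. \tag{3}
$$

**Lemma 1** (Location of stationary points). *We have $|\nabla h|\ge c$ unless $\tau\ge T$ and $|u-Z_*|\le2$.*

*Proof.* If $\tau\le0$, then $\partial_\tau h\le-1$. If $0\le\tau\le1$, then $\partial_\tau h\le-1$ for $|u|\le1$, and the radial derivative in $u$ is at least $1$ for $|u|\ge1$. If $\tau\ge T$ and $|u-Z_*|>2$, then $\partial_\tau h=1$.

Now let $1\le\tau\le T$. Each of $\psi_1$, $-D\Lambda$ and $-w_I\Lambda_I$ is nondecreasing in the distance to its center. At any point, the terms with nonzero $u$-gradient have the same center. Indeed, an opening room is concentric with the tube, and by (P1) the wall of a fully open room avoids everything inside it. The same holds for $\psi_1$. Therefore
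$$
G:=|\nabla_uh|=\psi_1'+D|\nabla_u\Lambda|+\sum_Iw_I|\nabla_u\Lambda_I|\ge D\min\{\Lambda,1-\Lambda\}.
$$
Centers and radii have bounded speed, so their motion contributes $\mathcal O(G)$ to $\partial_\tau h$. Since $w'=2$,
$$
\partial_\tau h=1-2\Lambda-\sum_Iw_I'(\Lambda_I-\Lambda)+\mathcal O(G).
$$
A room whose weight is rising has $\Lambda_I=\Lambda$. At most one room is closing. By (P1) and (P2), its contribution $-w_I'(\Lambda_I-\Lambda)$ lies in $[0,CD(1-\Lambda)]$.

If $\Lambda\le1/2$, then $\Lambda\le G$ and $\partial_\tau h\ge1-CG$. Otherwise $D(1-\Lambda)\le G$ and $\partial_\tau h\le-1+CG$. In both cases $|\partial_\tau h|+CG\ge1$. ∎

### B.2 A bounded version

Assume $p-1\ge2(q+1)$.

**Lemma 2** (Periodic extension). *The construction below gives a smooth $F:\mathbb R^{p-1}\to\mathbb R$ and a map $\operatorname{Dec}:\mathbb R^{p-1}\to\mathcal G_k$ that does not depend on the secrets, such that $|\nabla F(x)|\ge c$ whenever $\operatorname{Dec}(x)\ne Z_*$.*

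*Proof.* Write $y=(\tau,u)$ and $Q(y)=|y|^2/T$. The function $h-h_0$ is supported in $|y|\le3T$. Also,
$$
h_0\le2|y|,\qquad y\cdot\nabla h_0\ge|\tau|+|u|-CT.
$$
Choose a large constant $C_1$, and put
$$
\tilde h=Q+\chi\big(|y|/(C_1T)\big)(h-Q).
$$
This equals $h$ for $|y|\le C_1T$. Elsewhere its radial derivative is at least $1/2$, because $h$ and $Q$ both have that property there and $h\le Q$. The difference $\tilde h-Q$ is bounded by $CT$ and supported in $|y|\le2C_1T$.

Choose a smooth $\varpi$ with $\varpi(r)=r^2$ on $[-1,1]$, $\varpi'\ge1$ on $[1,3]$, and $\varpi(r+4)=6-\varpi(r)$. For $S=C_2T$ with $C_2$ large, start from the function
$$
\frac{S^2}T\sum_{i=1}^{p-1}\varpi(x_i/S).
$$
On the cube $\|x-x^\circ\|_\infty\le S$ around $x^\circ\in4S\mathbb Z^{p-1}$, it equals a constant plus $\sum_i\pm(x_i-x_i^\circ)^2/T$. Select $q+1$ coordinates that have a common sign $\varsigma$. Write $x-x^\circ=(y,y')$, with $y$ in those coordinates. On this cube add
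$$
\varsigma\,\chi(3|y'|/S)\,(\tilde h-Q)(y),
$$
which is supported in its interior. Doing this on every cube defines $F$.

Outside the cubes, some partial derivative has magnitude at least $C_2$. Inside a cube, if $|y'|\ge S/3$, then $|\nabla_{y'}F|\ge2C_2/3-C/C_2\ge1$. If $|y'|<S/3$, then $\nabla_yF=\varsigma\nabla\tilde h(y)$.

On each cube, let $\operatorname{Dec}$ round the $u$-part of $y$ to a nearest point of $\mathcal G_k$. Define it arbitrarily elsewhere. Since $g_k>4$, Lemma 1 finishes the proof. ∎

### B.3 Decomposition into hidden pieces

Split $D\Lambda$ using the partition of unity $\sigma(\tau-\nu+1)-\sigma(\tau-\nu)$, $\nu\in\mathbb Z$. The term with index $\nu$ is determined by $(v(\nu-1),v(\nu),v(\nu+1))$. For each $-1\le\nu\le T+1$, introduce a *tube piece* for every lattice triple in the ball of radius $R_k$ whose successive coordinates differ by at most one. Its *time* is $\nu$. Its *level* is the least level of a passage whose closed time interval contains $\nu$, or $k$ if there is none.

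For each level-$j$ stage, introduce a *room piece* $w_I\Lambda_I$ for every possible center in $g_j\mathbb Z^q$ within that ball. It has time $\tau_I$ and level $j$.

Carry these pieces through the construction of Lemma 2. We obtain
$$
F=F_0-\sum_\alpha z_\alpha e_\alpha. \tag{4}
$$
Here $z_\alpha\in\{0,1\}$ indicates whether piece $\alpha$ is *active*, meaning that it is used by the actual tube or rooms. The functions $F_0$ and $e_\alpha$ do not depend on the secrets.

There are $T^{\mathcal O(1)}$ pieces, and $F_0$ has size $\mathcal O(T)$. By (P2), a level-$j$ piece has size $\mathcal O(\ell_j)$. This includes tube pieces at the ends of a passage, since the depth changes by at most $3$ in the adjacent unit of an opening or closing phase. By (P1), every unit ball meets the supports of $\mathcal O(1)$ pieces of each level.

For a level-$j$ piece set
$$
\rho_\alpha=\min\{1/2,\ 2^j\ell_j/T\}.
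$$
Since $\sum_j(2\ell_j+2^{-j}T)=\mathcal O(T)$,
$$
\sum_\alpha\xi_\alpha e_\alpha/\rho_\alpha\quad\text{has size }\mathcal O(T)\text{ whenever all }|\xi_\alpha|\le1. \tag{5}
$$

Fix a leaf $\lambda$. Its *past* consists of the secrets drawn before its own. A piece is *early* if its time precedes the start of $\lambda$, and *late* otherwise. For a late piece, let $j(\lambda,\alpha)$ be the least level of a passage containing both $\lambda$ and the time of $\alpha$, or $k$ if there is none. This is at least the level of $\alpha$. Put $\pi_0=1$, and $\pi_j=a_{j-1}^{-q}$ for $j\ge1$.

**Lemma 3** (Unpredictability). *The past of $\lambda$ determines $z_\alpha$ for every early piece and is independent of $Z_*$. For a late piece,*
$$
\Pr(z_\alpha=1\mid\text{past})\le\pi_{j(\lambda,\alpha)}.
$$

*Proof.* The first statement follows from the construction. Let $j=j(\lambda,\alpha)\ge1$, and let $\nu$ be the time of $\alpha$. The event $z_\alpha=1$ prescribes $v(\nu)$. The time $\nu$ comes after the end of the level-$(j-1)$ passage containing $\lambda$.

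Consider the stages of the enclosing level-$j$ passage. During a closing or travel phase, $v(\nu)$ is that stage's $Z'$ plus a term independent of $Z'$. During a reset phase, it is that stage's $Z$ plus an independent term. The latter description also holds during the next stage's opening and recursion, and after time $T$.

In each case the secret is not in the past and is uniform on at least $a_{j-1}^q$ points. ∎

### B.4 Realization as an MSPBE

Let $\theta=(\varphi,x)\in\mathbb R\times\mathbb R^{p-1}$ and $n'=\lfloor n/(4p+2)\rfloor$. Given smooth functions $A_1,\dots,A_{n'}$ of $x$, form a trajectory with zero rewards and $n'$ blocks. Block $l$ begins with six states whose values are
$$
A_l\cos\varphi,\quad-A_l\sin\varphi,\quad0,\quad A_l\sin\varphi,\quad A_l\cos\varphi,\quad0.
$$
These are followed, for each $i\le p-1$, by four states with values $\cos x_i,\ 0,\ \sin x_i,\ 0$. Pad the trajectory with states of value $0$. Put $H=\frac1{n'}\sum_lA_l^2$.

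**Lemma 4** (Realization). *Suppose every $A_l-1$ has size $\mathcal O(\kappa)$, where $\kappa$ is a sufficiently small constant. Then Assumption 1 holds and $\|\nabla J(\theta)\|\ge c|\nabla H(x)|$.*

*Proof.* Direct summation shows that block $l$ contributes $(\zeta A_l^2,-2A_l\nabla A_l)$ to $nb$. Its contribution to $nK$ is block diagonal, with blocks $2A_l^2$ and $I+2\nabla A_l\nabla A_l^\top$.

Let $U=I+\frac2{n'}\sum_l\nabla A_l\nabla A_l^\top$. Since $H\ge1/2$, we have $K\succeq(n'/n)I\succeq I/(8p+4)$. Moreover,
$$
J=\frac{n'}n\Big(\frac{\zeta^2}4H+\frac12\nabla H^\top U^{-1}\nabla H\Big).
$$
The gradient of the second term in parentheses has norm at most $C\kappa|\nabla H|$. For small $\kappa$ this is at most $\zeta^2|\nabla H|/8$. ∎

## C Proofs of Theorems 2 and 3 and Corollary 5

Take $q=37$ and $a_j=2^{2^j}$. Let $M_j=a_j^3$ for $j<k$, and let $1\le M_k\le a_k^3$. By choosing $k$ and $M_k$, we can put $N$ within a factor two of any large target, with $k=\mathcal O(\log\log N)$.

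The inequality $5\ell_j\le2^{R_j}$ holds for $j=0$. It extends inductively, giving (2), because
$$
5\ell_j\le R_j^3\big(2^{R_j/2}+20R_j\big)\le2^{R_j}.
$$
For $j\ge1$ we have $R_j\le C^{j+1}a_{j-1}^4$ and $\ell_{j-1}\ge a_{j-1}^6/64$. Thus $\sum_jR_j/\ell_{j-1}\le C$. The recursion for $\ell_j$ now gives $\ell_j=\Theta(M_1\cdots M_j)$, so
$$
T=\Theta(N),\qquad\ell_j\le Ca_{j-1}^{12}. \tag{6}
$$

Given the secrets, draw independent signs $\xi_{l,\alpha}$ with means $\rho_\alpha z_\alpha$, for all blocks $l$ and pieces $\alpha$.

**Lemma 5** (Cost of finding the last secret). *Suppose each query reads $\mathcal O(1)$ signs of each level. An adaptive algorithm that outputs $Z_*$ with probability at least $0.6$ makes $\Omega(T^3)$ queries in the worst case.*

*Proof.* We may assume that the algorithm is deterministic and never rereads a sign. Let it make at most $\mathsf Q$ queries.

For each leaf $\lambda$, charge $\rho_\alpha^2\pi_{j(\lambda,\alpha)}$ for reading a sign of a late piece $\alpha$. Early pieces are free. Let $S_\lambda$ be the total charge.

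Fix a piece of level $i$. At most $\ell_j$ leaves have $j(\lambda,\alpha)=j$, since they all lie in one level-$j$ passage. By (6), the charge for one of its signs, summed over all leaves, is at most
$$
T^{-2}\sum_{j\ge i}4^j\ell_j^3\pi_j\le C2^{-i}T^{-2}.
$$
Here we used $\ell_j^3\pi_j\le C/a_{j-1}$ for $j\ge1$. Hence $\sum_\lambda S_\lambda\le C\mathsf Q/T^2$, and some leaf satisfies
$$
\mathbb ES_\lambda\le\frac{C\mathsf Q}{NT^2}. \tag{7}
$$

Fix that leaf. Stop the algorithm, with failure, just before $S_\lambda$ would exceed $\delta=0.02$. Let $P$ be the joint law of the secrets and the stopped transcript. Let $P'$ be the corresponding law when all late signs are unbiased.

Under $P'$, the transcript is independent of the later secrets given the past. The success probability under $P'$ is therefore at most $a_k^{-q}<0.1$.

The divergence of an unbiased sign from a sign of mean $\rho\le1/2$ is $-\frac12\log(1-\rho^2)\le\rho^2$. The chain rule, the same conditional independence, and Lemma 3 give
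$$
\mathrm{KL}(P'\|P)\le\mathbb E_{P'}\sum_{\text{late signs read}}z_\alpha\rho_\alpha^2\le\mathbb E_{P'}S_\lambda\le\delta.
$$
By Pinsker's inequality, the stopped algorithm succeeds under $P$ with probability at most $0.2$. Thus the original algorithm has $S_\lambda>\delta$ with probability at least $0.4$. Combining this with (6) and (7) gives $\mathsf Q\ge cT^3$. ∎

**Proof of Theorem 2 and Corollary 5.** Choose $T=\Theta(1/\epsilon)$ with $T\epsilon$ below a sufficiently small constant. Define
$$
F_l=F_0-\sum_\alpha\xi_{l,\alpha}e_\alpha/\rho_\alpha,\qquad A_l=\sqrt{1+\kappa F_l/T}\qquad(1\le l\le n').
$$
By (5), Lemma 4 applies for every choice of signs.

Let $\hat F$ be the average of $F_1,\dots,F_{n'}$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the empirical mean for every piece is within $C\sqrt{\log T/n'}$ of $\rho_\alpha z_\alpha$. On this event, (5) gives
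$$
\sup_x|\nabla\hat F-\nabla F|\le CT\sqrt{\log T/n'}\le C'T\epsilon.
$$
Lemmas 2 and 4 then give $\|\nabla J\|\ge c\kappa/T>\epsilon$ whenever $\operatorname{Dec}(x)\ne Z_*$. A solver therefore finds $Z_*$ with probability at least $0.65$.

All derivatives of the critic at one state and parameter are determined by the signs, in one block, of the pieces whose supports contain $x$. There are $\mathcal O(1)$ of these per level. Lemma 5 proves Theorem 2.

For Corollary 5, apply the same argument directly to the components $F_l/T$ on $\mathbb R^{76}$, with $n'=n$. ∎

**Proof of Theorem 3.** Let $M$ be the total number of signs, so $\log M=\Theta(\log n)$. Encode each sign by the index gadget of Lemma 7: agent 1 holds a pointer, agent 2 holds a table, and the sign is the selected entry.

During block $l$, each agent observes its position in the block and its half of the gadgets for $(\xi_{l,\alpha})_\alpha$. The formulas above define one public critic on these observations. To evaluate it, agent 1 sends the $\mathcal O(k)$ relevant pointers and agent 2 returns the entries. This costs $\mathcal O(\log n\log\log(1/\epsilon))$ bits.

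Suppose a protocol solves all instances. Let it also announce $\operatorname{Dec}(x)$, which adds $\mathcal O(\log(1/\epsilon))$ bits, and call the total cost $\mathsf C$. For random signs and uniformly random encodings, it announces $Z_*$ with probability at least $0.65$. Fix its coins so that this remains true.

Lemma 7 gives a decision tree that reads $\mathcal O(\mathsf C/\log n)$ signs and succeeds with probability at least $0.6$. Lemma 5 yields $\mathsf C=\Omega(\epsilon^{-3}\log n)$. ∎

## D Proof of Theorem 4

Take $q=\lfloor(p-3)/2\rfloor$, $k=1$, and $a_0=a_1=a=\lceil\epsilon^{-3/(q+4)}\rceil$. Choose $N=M_1$ so that $T=\Theta(Na^2)=\Theta(1/\epsilon)$, with $T\epsilon$ sufficiently small. Condition (2) holds for small $\epsilon$. All level-$0$ pieces have the same $\rho_\alpha=\rho=\Theta(a/T)$.

**The critic.** Given the secrets, draw independent pairs $(X_{l,\alpha},Y_{l,\alpha})$ of uniform signs with correlation $\rho_\alpha z_\alpha$. During block $l$, agent 1 observes $(X_{l,\alpha})_\alpha$ and agent 2 observes $(Y_{l,\alpha})_\alpha$. Both observe their position in the block.

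Put $f_\alpha=e_\alpha/(\rho_\alpha T)$. By mollification, choose $\bar f_\alpha$ of size $\mathcal O(1)$ that equals $1$ on the support of $e_\alpha$ and vanishes outside its unit neighborhood. Define
$$
A_l=\Big(1+\frac{2\kappa^2F_0}T-\kappa^2\sum_\alpha(f_\alpha^2+\bar f_\alpha^2)\Big)^{1/2}
+\kappa\sum_\alpha X_{l,\alpha}f_\alpha-\kappa\sum_\alpha Y_{l,\alpha}\bar f_\alpha.
$$
Only $\mathcal O(1)$ terms are nonzero near any point, so Lemma 4 applies. The resulting critic is additive. By (4), conditionally on the secrets,
$$
\mathbb EA_l^2=1+2\kappa^2F/T.
$$

Apply Hoeffding's inequality to the empirical means of the signs and their pairwise products. With probability at least $0.99$,
$$
\sup_x|\nabla H-2\kappa^2\nabla F/T|\le C\sqrt{\log T/n'}\le C'\epsilon.
$$
As in Section C, a solver yields a deterministic protocol that announces $Z_*$ with probability at least $0.65$. Let $\Pi$ be its transcript and $\mathsf C$ its cost, including the announcement.

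Let $P$ be the joint law of the secrets and $\Pi$. For a leaf $\lambda$, define $P^\lambda$ by making the pairs uncorrelated for all pieces whose time lies in $\lambda$. Define $P^{\ge\lambda}$ by doing so for all late pieces.

**Step 1: Removing some leaf has little effect.** Fix the secrets and number the leaves $1,\dots,N$. Let $(X^\lambda,Y^\lambda)$ collect the signs of the active pieces in leaf $\lambda$. Let $(X^0,Y^0)$ collect all other signs. These $N+1$ pairs are independent.

Condition on $W_\lambda=(X^{<\lambda},Y^{>\lambda})$. The agents can sample their remaining inputs privately, so $\Pi$ becomes a private-coin protocol on $(X^\lambda,Y^\lambda)$. Independence and the chain rule give
$$
\sum_\lambda I(X^\lambda;\Pi\mid Y^\lambda,W_\lambda)\le\sum_\lambda I(X^\lambda;\Pi\mid X^{<\lambda},Y)\le\mathsf C.
$$
The symmetric bound holds for $Y$.

Apply Lemma 6, and then average over $W_\lambda$ and the secrets. Since $\rho\le1/2$,
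$$
\sum_\lambda\mathrm{KL}(P\|P^\lambda)\le3\rho^2\mathsf C.
$$
By Pinsker's inequality, some leaf satisfies
$$
\mathrm{TV}(P,P^\lambda)\le\sqrt{2\rho^2\mathsf C/N}. \tag{8}
$$

**Step 2: Without that leaf, the rest is hidden.** Condition on the past of $\lambda$ and on all early signs. Under $P^{\ge\lambda}$, the remaining inputs $X,Y$ are independent and uniform. Let $\mathcal A$ be the set of active pieces whose time is after $\lambda$. It is independent of these inputs. By Lemma 3, it contains each piece with probability at most $a^{-q}$.

Fix $\mathcal A$ and a transcript $\pi$. Let $\phi_1,\phi_2$ be the densities of $X_{\mathcal A},Y_{\mathcal A}$ given $\pi$ under $P^{\ge\lambda}$, relative to the uniform law. The inputs that produce $\pi$ form a rectangle. Hence, given the secrets,
$$
P^\lambda(\pi)=P^{\ge\lambda}(\pi)\,\mathbb E\big[\phi_1(X_{\mathcal A})\phi_2(Y_{\mathcal A})\big],
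$$
where the expectation uses the correlated law.

That law has uniform marginals, and $\phi_1\phi_2\ge1-(1-\phi_1)_+-(1-\phi_2)_+$. The expectation is therefore at least $1-d_1-d_2$, where $d_i$ is the total variation distance of $\phi_i$ from uniform.

By Lemma 8, the divergence of each $\phi_i$ from uniform, averaged over $\mathcal A$ and $\pi$, is at most $a^{-q}\mathsf C$. Pinsker's and Jensen's inequalities give
$$
\mathrm{TV}(P^\lambda,P^{\ge\lambda})\le\mathbb E(d_1+d_2)\le\sqrt{2a^{-q}\mathsf C}. \tag{9}
$$

Under $P^{\ge\lambda}$, the announcement is correct with probability at most $a^{-q}$. Together, (8) and (9) imply
$$
\mathsf C\ge c\min\{N/\rho^2,\ a^q\}\ge c'\min\{T^3/a^4,\ a^q\}=\Omega\big(\epsilon^{-3+12/(q+4)}\big).
$$
Since $q+4\ge p/2$ and the announcement costs only $\mathcal O(\log(1/\epsilon))$ bits, the theorem follows. ∎

## E Supporting lemmas

**Lemma 6** (Hadar, Liu, Polyanskiy and Shayevitz [16]). *Let $(X,Y)$ consist of independent pairs of uniform signs with correlation $\rho$, where $|\rho|<1$. Let $\Pi$ be the transcript of a private-coin interactive protocol. Write $P_\Pi$ for its law, and $\bar P_\Pi$ for its law when $X$ and $Y$ are independent. Then*
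$$
\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le\frac{\rho^2}{1-\rho^2}\big(I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\big).
$$

*Proof.* Put $\Delta=I(X;Y)-I(X;Y\mid\Pi)$. It is proved in [16] that
$$
\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le\Delta\le\rho^2I(X,Y;\Pi).
$$
The chain rule gives $I(X,Y;\Pi)=\Delta+I(X;\Pi\mid Y)+I(Y;\Pi\mid X)$. Substitute and rearrange. ∎

**Lemma 7** (Göös, Pitassi and Watson [19]). *Encode each of $M$ bits by a pointer in $\{1,\dots,M^{256}\}$ and a table of $M^{256}$ bits whose selected entry is that bit. Consider a deterministic protocol of cost $\mathsf C$ between the holder of the pointers and the holder of the tables. There is a randomized decision tree reading $\mathcal O(\mathsf C/\log M)$ bits with the following property. On every input, its output is within total variation $o(1)$ of the protocol's transcript on a uniformly random encoding of that input, as $M\to\infty$.*

**Lemma 8** (Shearer's inequality). *Let $X$ take values in a finite product of finite sets $\Omega_\alpha$. Let $\mathcal A$ be an independent random set of coordinates that contains each coordinate with probability at most $\pi$. Then*
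$$
\mathbb E_{\mathcal A}\,\mathrm{KL}(X_{\mathcal A}\|\mathrm{uniform})\le\pi\,\mathrm{KL}(X\|\mathrm{uniform}).
$$

*Proof.* Order the coordinates, and let $d_\alpha\ge0$ be $\log|\Omega_\alpha|$ minus the entropy of $X_\alpha$ given all preceding coordinates. The full divergence equals $\sum_\alpha d_\alpha$. Since conditioning reduces entropy, the divergence on $\mathcal A$ is at most $\sum_{\alpha\in\mathcal A}d_\alpha$. Take expectations. ∎
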